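# Lower bounds for deterministic face descent methods on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exact minimization of a smooth strongly convex function, given by an oracle, on a simplex with $m$ vertices. In one call, a method may minimize the function over any closed convex set of dimension at most $m-1-\ell$. It may also descend in any face. It then obtains the minimizer on that face if this is a relative interior point, and otherwise a boundary point chosen by the oracle. It is shown that, for a suitable $\ell\le\sqrt{m/6}$, every deterministic method needs $2^{\Omega(\sqrt m)}$ calls in the worst case. For fixed $\ell$ and solutions with $\ell$ active constraints, the optimal number of calls is $\Theta(m^\ell)$. If the descent may also stop at the boundary when the minimizer is interior, then for $\ell=\lfloor m/2\rfloor$ the deterministic complexity is $2^m$ up to polynomial factors, whereas $e^{O(\sqrt m)}$ expected calls suffice with randomization. No bound is imposed on the condition numbers of the functions.

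**Keywords** Convex functions on simplexes · Active set methods · Oracle complexity · Shellings

## 1 Formulation of the problem

Let $f$ be a convex function on $R^n$ and let $z^1,\dots,z^m\in R^n$. In barycentric coordinates, the minimization of $f$ on the convex hull of these points reads

$$\text{minimize } g(\alpha)\quad\text{subject to}\quad \alpha\in\Lambda:=\Big\{\alpha\in R^m:\alpha_i\ge0,\ \sum_{i=1}^m\alpha_i=1\Big\},\tag{1}$$

where $g(\alpha)=f(\sum_i\alpha_iz^i)$. If the $z^i$ are the unit vectors, then $g=f$, so lower bounds for (1) apply to the original problem. We take $g$ from the class $\mathcal G$ of strongly convex $C^\infty$ functions on $R^m$, and denote the solution by $\alpha^*$. For a proper subset $I$ of $\overline{1,m}:=\{1,\dots,m\}$, put

$$\Lambda(I):=\{\alpha\in\Lambda:\alpha_i=0\text{ for }i\in I\},\qquad I^0(\alpha):=\{i:\alpha_i=0\},$$

and let $L(I)$ be the affine hull of the face $\Lambda(I)$.

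Botkin and Stoer (2005) gave a recursive gradient projection method, their Algorithm 4, which is finite for strictly convex quadratic $f$. Their proof counts faces, of which there are $2^m-1$, but their experiments show far fewer iterations. The proof makes little use of the quadratic structure. It needs exact line searches, and a step that either finds the minimizer on the current face or reaches its boundary without increasing $g$. The method of Wolfe (1976) rests on the same kind of step.

We ask whether *any* deterministic strategy built from such steps can solve (1) in polynomially many of them. Fix an integer $1\le\ell\le m-2$ and allow the following two calls.

**(S)** The method names a nonempty closed convex set $C\subset R^m$ of dimension at most $m-1-\ell$. The oracle returns the minimizer of $g$ on $C$.

**(F)** The method names a face $\Lambda(I)$ of any dimension. If the minimizer of $g$ on $\Lambda(I)$ lies in the relative interior, the oracle returns it. Otherwise the oracle returns a relative boundary point of its choice that is no worse than any previously returned point of $\Lambda(I)$.

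Each returned point comes with the value and all derivatives of $g$ there. A *deterministic method* is any rule that selects the next call, or the final output, from the previous answers. Its memory and computation are unrestricted.

Call (S) covers gradient and Hessian evaluations, exact line searches, and minimization over $L(I)$ for $|I|\ge\ell$. It even solves a whole constrained subproblem of codimension $\ell$ at unit cost. Call (F) is the usual step of an active set method, and it may be applied to any face at any time.

For an integer $t\ge1$, put

$$N(\ell,t):=\binom{2\ell+t}{t}\Big/\binom{\ell+t}{t}=\prod_{i=\ell+1}^{2\ell}\Big(1+\frac ti\Big)\ge\Big(1+\frac t{2\ell}\Big)^{\ell}.\tag{2}$$

Our main result is that every deterministic method needs at least $N(\ell,t)-1$ calls in the worst case, provided that

$$m\ge(\ell+1)t+\ell.\tag{3}$$

For $m\ge24$ and suitable $\ell$ and $t$, this is at least $2^{0.8\sqrt m-4}-1$.

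Exponential examples for particular rules in Wolfe's method were found by De Loera et al. (2020) and by Disser and Mosis (2026). They are quadratic, but they do not bound arbitrary methods. The resisting oracles of Nemirovski and Yudin (1983), whose general scheme we follow, concern approximate minimization from pointwise information.

The closest earlier result is the exponential deterministic lower bound of Gärtner (1995) for abstract optimization problems. There the method sees only index sets, and the oracle need not disclose an interior minimizer. The obligation to disclose it in (F) is our main combinatorial difficulty, since it forces the answers on neighbouring faces to fit together. For unique sink orientations of cubes, a related model with such a consistency requirement, Schurr and Szabó (2004) obtained an almost quadratic bound. We know of no earlier superpolynomial bound for all deterministic methods using (S) and (F).

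The result has two limitations.

- The hard functions are not quadratic, and their condition numbers are unrestricted. No such oracle bound can hold for quadratics, which are determined on $\Lambda$ by their values and gradients at the vertices.
- For $|I|<\ell$, the oracle does not disclose a minimizer over $L(I)$ that lies outside $\Lambda$. Step 6 of Botkin and Stoer, which moves towards this minimizer, is one implementation of (F). We bound what the properties stated in (F) can guarantee, not the performance of that particular implementation.

In section 2 we show how to discard requested faces in a consistent order while keeping other faces available for many rounds. Section 3 realizes this order by a smooth convex function and proves the main theorem. Section 4 gives consequences and treats a weaker oracle.

## 2 A procedure for ordering the faces

Faces are represented by their sets of zero coordinates. We write $F+q$ for $F\cup\{q\}$ and $F-q$ for $F\setminus\{q\}$. An $\ell$-*set* is a set with $\ell$ elements.

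A *complex* on $E\subseteq\overline{1,m}$ is a possibly empty family of subsets of $E$ that contains all subsets of its members. A complex $\mathcal C$ is $(r,t)$-*dense* if, for every $F\in\mathcal C$ with $|F|<r$, at most $t$ elements $j\in E$ satisfy $F+j\notin\mathcal C$.

The first task is to exclude prescribed $\ell$-sets while preserving density. We use a dimension count of the kind applied to line percolation by Balister et al. (2018).

Let $\mathcal P$ be the space of real symmetric polynomials in $2\ell$ variables with degree at most $t$ in each variable. For $P\in\mathcal P$ and $|F|\le2\ell$, let $P_F$ be the polynomial obtained by substituting the elements of $F$ for the first $|F|$ variables. Given $\ell$-sets $I_1,I_2,\dots$, define

$$\Delta_k:=\{F\subseteq\overline{1,m}:\ |F|\le2\ell,\ P_F\ne0\text{ for some }P\in\mathcal P\text{ with }P_{I_1}=\dots=P_{I_k}=0\}.\tag{4}$$

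Note that $\Delta_k$ does not depend on $I_{k+1},I_{k+2},\dots$.

**Proposition 1** *The families $\Delta_0\supseteq\Delta_1\supseteq\cdots$ are $(2\ell,t)$-dense complexes. Moreover, $\Delta_0$ contains all sets with at most $2\ell$ elements, $I_k\notin\Delta_k$, and $\Delta_k$ is nonempty for $k<N(\ell,t)$.*

*Proof* If $P_F=0$, then further substitutions also give zero. Hence $\Delta_k$ is a complex. Suppose that $P_F\ne0$ and $|F|<2\ell$. Regard $P_F$ as a polynomial in its first remaining variable, with coefficients that are polynomials in the others. It has at most $t$ roots, so $P_{F+j}=0$ for at most $t$ indices $j$. This proves density.

The inclusions and the relation $I_k\notin\Delta_k$ are immediate from (4). The assertion about $\Delta_0$ follows by taking $P=1$.

The symmetric polynomials in $r$ variables with degree at most $t$ in each form a space of dimension $\binom{r+t}{t}$. Thus $\dim\mathcal P=\binom{2\ell+t}{t}$, and each equation $P_{I_j}=0$ imposes at most $\binom{\ell+t}{t}$ linear conditions. For $k<N(\ell,t)$ a nonzero solution remains, and so $\emptyset\in\Delta_k$. □

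The second task is to order the sets that disappear between $\Delta_{k-1}$ and $\Delta_k$. Put $[V,Z]:=\{F:V\subseteq F\subseteq Z\}$. An $\ell$-*shelling* of a family $\mathcal F$ is a partition of $\mathcal F$ into nonempty intervals $[V_1,Z_1],\dots,[V_s,Z_s]$, $s\ge0$, such that $|Z_\nu|=\ell$ for all $\nu$ and

$$F\in[V_\mu,Z_\mu],\quad F'\in[V_\nu,Z_\nu],\quad F\subseteq F'\quad\Longrightarrow\quad\mu\le\nu.\tag{5}$$

This is the usual notion of a shelling of a pure relative complex. Each interval will consist of faces with a common minimizer; compare the interval partitions of Brise and Gärtner (2011).

We need two observations. First, suppose that $\mathcal F$ is divided into ordered classes such that passing to a superset never leads to an earlier class. Then $\ell$-shellings of the classes concatenate to an $\ell$-shelling of $\mathcal F$.

Second, let $\mathcal C$ be $(r,t)$-dense on $E$, let $q\in E$, and let $A\subseteq E'\subseteq E$. Then

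$$\{G\subseteq E':G\cap A\in\mathcal C\}\quad\text{and}\quad\{G\subseteq E':(G\cap A)+q\in\mathcal C\}\tag{6}$$

are $(r-1,t)$-dense complexes on $E'$. Indeed, adding an element outside $A$ does not affect membership. For elements of $A$, apply the density of $\mathcal C$ to $G\cap A$ or to $(G\cap A)+q$.

**Proposition 2** *Let $\ell\ge0$, $h,t\ge1$ and $|E|\ge(h+\ell)t+\ell$. If $\mathcal C_0,\dots,\mathcal C_h$ are $(2\ell,t)$-dense complexes on $E$, then*

$$\mathcal F:=\{F:\ |F|\le\ell,\ F\in\mathcal C_1\cap\dots\cap\mathcal C_h,\ F\notin\mathcal C_0\}$$

*has an $\ell$-shelling.*

*Proof* We use induction on $\ell$, for all $h$ and $E$ simultaneously. For $\ell=0$ we have $\mathcal F\subseteq\{\emptyset\}$, and the assertion is clear. Let $\ell\ge1$ and let $\mathcal F$ be nonempty.

*Case 1: $\emptyset\in\mathcal C_0$.* In this case we use only that the complexes are $(2\ell-1,t)$-dense.

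For $F\in\mathcal F$, let $q(F)$ be the largest $q\in F$ such that $\{i\in F:i\ge q\}\notin\mathcal C_0$. It exists because $F\notin\mathcal C_0$, and hence $F\ne\emptyset$. The inclusion $F\subseteq F'$ implies $q(F)\le q(F')$. It therefore suffices to shell each class $\{F\in\mathcal F:q(F)=q\}$.

Put $A:=\{i\in E:i>q\}$. The class consists of the sets $G+q$ with $G\subseteq E-q$, $|G|\le\ell-1$ and

$$G+q\in\mathcal C_i\ \ (i=1,\dots,h),\qquad G\cap A\in\mathcal C_0,\qquad (G\cap A)+q\notin\mathcal C_0.$$

By (6), these conditions require $G$ to belong to $h+1$ complexes and to lie outside one more, all of them $(2\ell-2,t)$-dense on $E-q$. Furthermore,

$$|E-q|\ge\big((h+1)+(\ell-1)\big)t+\ell-1.$$

By induction, the family of these sets $G$ has an $(\ell-1)$-shelling. Replacing each of its intervals $[V,Z]$ by $[V+q,Z+q]$ gives an $\ell$-shelling of the class.

*Case 2: $\mathcal C_0$ is the empty family.* Each of $\mathcal C_1,\dots,\mathcal C_h$ contains $\emptyset$ and omits at most $t$ singletons. Since $|E|>ht$, some singleton $\{q\}$ belongs to all of them. The complexes

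$$\mathcal S_i:=\{F\subseteq E:F+q\in\mathcal C_i\}\subseteq\mathcal C_i$$

contain $\emptyset$ and are $(2\ell-1,t)$-dense by (6). For $i=0,\dots,h$, put

$$\mathcal F_i:=\{F:\ |F|\le\ell,\ F\in\mathcal S_1\cap\dots\cap\mathcal S_i\cap\mathcal C_{i+1}\cap\dots\cap\mathcal C_h\}.$$

These are complexes with $\mathcal F_h\subseteq\dots\subseteq\mathcal F_0=\mathcal F$. Each difference $\mathcal F_{i-1}\setminus\mathcal F_i=\mathcal F_{i-1}\setminus\mathcal S_i$ has an $\ell$-shelling by Case 1, with the same $h$ and with $\mathcal S_i$ in place of $\mathcal C_0$.

It remains to shell $\mathcal F_h$. By induction, the family

$$\{G\subseteq E-q:\ |G|\le\ell-1,\ G+q\in\mathcal C_i\text{ for }i=1,\dots,h\}$$

has an $(\ell-1)$-shelling. Replace each of its intervals $[V,Z]$ by $[V,Z+q]$. This shells the sets $F\in\mathcal F_h$ with $|F-q|\le\ell-1$. The remaining members of $\mathcal F_h$ are $\ell$-sets, which we append as intervals $[F,F]$. □

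Assume (3) and take $h=1$. Propositions 1 and 2 show that both families

$$\{F\in\Delta_{k-1}\setminus\Delta_k:|F|\le\ell\}\qquad\text{and}\qquad\{F\in\Delta_k:|F|\le\ell\}\tag{7}$$

have $\ell$-shellings. Also, since $m\ge t+\ell$, density shows that every member of $\Delta_k$ with fewer than $\ell$ elements lies in an $\ell$-set of $\Delta_k$.

## 3 Modifications of the objective function

The function $g$ is constructed while the method runs. A *record* is a triple $(g,c,X)$, where $g\in\mathcal G$, $c\in R$, and $X\subset R^m$ is a finite set on which $g>c$. The record *admits* a compact set $W$ if $g<c$ on $W$.

A record $(g',c',X')$ *extends* $(g,c,X)$ if $X\subseteq X'$ and $g'=g$ in a neighbourhood of $X$. Extensions preserve all derivatives at points of $X$. By convexity, a point of $X$ that minimizes $g$ on a convex set also minimizes $g'$ there.

**Proposition 3** *Let $(g,c,X)$ admit $W$, and let $y\in R^m$.*

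(a) *If $g(\beta)<c$ and $\langle y,\alpha-\beta\rangle<0$ for all $\alpha\in W$, there is an extension $(g',c',X\cup\{\beta\})$ admitting $W$ such that $g'(\beta)<c$ and $\nabla g'(\beta)=\eta y$ for some $\eta>0$.*

(b) *Let $C$ be nonempty, closed and convex. If $\langle y,\cdot\rangle$ is zero on $C$ and negative on $W$, there is an extension $(g',c',X')$ admitting $W$ such that $X'$ contains the minimizer of $g'$ on $C$.*

*Proof* (a) Choose $b<c$ such that $g<b$ on $W\cup\{\beta\}$. Put

$$\varphi(\alpha):=b+\eta\big(\langle y,\alpha-\beta\rangle+\varepsilon|\alpha-\beta|^2\big).$$

First choose $\varepsilon>0$ so small that the bracket is negative on $W$. Then choose $\eta>0$ so small that $\varphi>g$ on $W\cup\{\beta\}$ and $\varphi<g$ on $X$. There is $\delta>0$ such that $|\varphi-g|>\delta$ on these compact sets.

Let $\rho$ be a convex $C^\infty$ function with $\rho(s)=\max\{s,0\}$ for $|s|\ge\delta$. Such a function is obtained by convolution with an even mollifier, and it satisfies $0\le\rho'\le1$. Define $g':=g+\rho(\varphi-g)$. Then

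$$\nabla^2g'=(1-\rho')\nabla^2g+\rho'\nabla^2\varphi+\rho''\,\nabla(\varphi-g)\nabla(\varphi-g)^T,$$

so $g'\in\mathcal G$. Moreover, $g'=g$ near $X$, and $g'=\varphi$ near $W\cup\{\beta\}$. Any $c'<b$ with $\varphi<c'$ on $W$ completes the extension.

(b) Let $\beta$ minimize $g$ on $C$. If $g(\beta)\ge c$, decrease $c$ slightly and add $\beta$ to $X$. Otherwise apply (a). Then $\langle\nabla g'(\beta),\alpha-\beta\rangle=0$ for all $\alpha\in C$, so $\beta$ minimizes $g'$ on $C$. □

The admitted set will contain the remaining candidates for $\alpha^*$. For a positive vector $p\in R^m$, a number $r\ge1$ and a family $\Gamma$ of $\ell$-sets, put

$$W(p,r,\Gamma):=\bigcup_{Z\in\Gamma}\Big\{\alpha\in\Lambda(Z):\ \frac{\alpha_i}{p_i}\le r\,\frac{\alpha_j}{p_j}\ \text{ for all }i,j\notin Z\Big\}.$$

The part belonging to $Z$ is nonempty and compact, and all its points satisfy $I^0(\alpha)=Z$.

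The next proposition realizes one interval of a shelling.

**Proposition 4** *Let a record admit $W(p,r,\Gamma)$. Let $V\subseteq Z\in\Gamma$, and suppose that no other member of $\Gamma$ contains $V$. Then there is an extension admitting $W(p,r,\Gamma\setminus\{Z\})$ with one new recorded point $\alpha^Z$ such that:*

(a) *$\alpha^Z\in\Lambda$ and $I^0(\alpha^Z)=Z$;*

(b) *$\alpha^Z$ has a smaller value than all previously recorded points;*

(c) *$\alpha^Z$ is the minimizer on $\Lambda(I)$ for every $I\in[V,Z]$.*

*Proof* Take any $\alpha^Z\in W(p,r,\{Z\})$, and define

$$y_i=-M\ \ (i\in V),\qquad y_i=1\ \ (i\in Z\setminus V),\qquad y_i=0\ \ (i\notin Z).\tag{8}$$

The function $\sum_{i\in V}\alpha_i$ is positive on the compact set $W':=W(p,r,\Gamma\setminus\{Z\})$. For large $M$ we therefore have $\langle y,\alpha\rangle<0=\langle y,\alpha^Z\rangle$ on $W'$. If $V=\emptyset$, then $W'$ is empty and there is nothing to check.

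Apply Proposition 3(a) to $W'$ with $\beta=\alpha^Z$. This gives (a) and (b). For $I\in[V,Z]$, we have $\alpha^Z\in\Lambda(I)$ and $\langle y,\alpha-\alpha^Z\rangle\ge0$ on $\Lambda(I)$, which gives (c). □

A call (S) need not be aligned with the faces. Nevertheless it costs only one member of $\Gamma$, if the relative sizes of the candidates' coordinates are suitably restricted.

**Proposition 5** *Let $C\subset R^m$ have dimension at most $m-1-\ell$, let $p>0$ and $r\ge1$. There are an $\ell$-set $J$, a vector $p'>0$ and a vector $y$ orthogonal to all points of $C$ such that, for every $\Gamma$,*

$$W(p',r,\Gamma)\subseteq W(p,m\ell r^2,\Gamma)\qquad\text{and}\qquad\langle y,\cdot\rangle<0\ \text{ on }W(p',r,\Gamma\setminus\{J\}).$$

*Proof* The linear span of $C$ has dimension at most $m-\ell$. Hence some $\ell\times m$ matrix $Y$ of rank $\ell$ vanishes on $C$. Choose an $\ell$-set $J$ of columns that maximizes $|\det Y_J|\prod_{i\in J}p_i$. Let $T:=Y_J^{-1}Y$, with rows indexed by $J$. Cramer's rule gives $|T_{ij}|\le p_i/p_j$ for $j\notin J$.

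The vector with components $y_j:=-\sum_{i\in J}T_{ij}/p_i$ is orthogonal to the points of $C$ and satisfies

$$y_ip_i=-1\ \ (i\in J),\qquad |y_j|p_j\le\ell\ \ (j\notin J).$$

Put $p'_i:=m\ell r\,p_i$ for $i\in J$, and $p'_j:=p_j$ otherwise. The inclusion follows from $p\le p'\le m\ell r\,p$.

Now let $\alpha\in W(p',r,\{Z\})$ with $Z\ne J$. Choose $i\in J\setminus Z$ and put $u:=\alpha_i/p'_i>0$. Then $\alpha_j/p'_j\le ru$ for all $j$, and so

$$\langle y,\alpha\rangle\le-m\ell ru+(m-\ell)\ell ru<0.\qquad\square$$

We can now describe the strategy of the oracle. Assume (3), and let $\Gamma_k$ be the family of $\ell$-sets in $\Delta_k$. A call (F) with $|I|<\ell$ is called *large*. All other calls are *small*, and for a small call (F) we put $C:=\Lambda(I)$.

**Algorithm 1**

*Step 0:* Let $K$ be the largest integer below $N(\ell,t)$. Put $r_K:=1$ and $r_{k-1}:=m\ell r_k^2$ for $k=K,\dots,1$. Set $g(\alpha):=|\alpha|^2$, $c:=2$, $X:=\emptyset$, $p:=(1,\dots,1)^T$ and $k:=1$.

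*Step 1:* Receive the $k$-th call. If it is small, apply Proposition 5 with $r=r_k$, and set $I_k:=J$, $p:=p'$. If it is large, choose an $\ell$-set $I_k\supset I$, taking $I_k\in\Delta_{k-1}$ whenever $I\in\Delta_{k-1}$. Define $\Delta_k$ by (4).

*Step 2:* Take an $\ell$-shelling $[V_1,Z_1],\dots,[V_s,Z_s]$ of the first family in (7). Starting with $\Gamma=\Gamma_{k-1}$, apply Proposition 4 with $r=r_k$ to its intervals in the order $\nu=s,\dots,1$.

*Step 3:* For a small call, apply Proposition 3(b) to $W(p,r_k,\Gamma_k)$ with the vector $y$ from Step 1, and return the minimizer on $C$. For a large call with $I\in\Delta_{k-1}$, return $\alpha^{I_k}$. For a large call with $I\notin\Delta_{k-1}$, return the recorded minimizer on $\Lambda(I)$.

*Step 4:* If $k<K$ and the method makes another call, set $k:=k+1$ and go to Step 1.

*Step 5:* Take an $\ell$-shelling of the second family in (7). Starting with $\Gamma=\Gamma_k$, apply Proposition 4 to its intervals in reverse order. Stop with the resulting function $g$.

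**Theorem 1** *Let $\ell,t\ge1$ and $m\ge(\ell+1)t+\ell$. For every deterministic method using (S) and (F), there are $g\in\mathcal G$ and valid oracle answers for which the method either makes at least $N(\ell,t)-1$ calls or gives a wrong result. This holds whether it must output $\alpha^*$ or only $I^0(\alpha^*)$. The solution $\alpha^*$ has exactly $\ell$ zero components, and their Lagrange multipliers are positive.*

*Proof* Modify the method so that, on stopping, it makes one further call (S). If its output is a point $\alpha$, it takes $C=\{\alpha\}$. If its output is an $\ell$-set $I$, it takes $C=\Lambda(I)$. For any other output it takes a vertex of $\Lambda$. Run Algorithm 1 against the modified method.

We first check that the steps can be carried out. We claim that after $k$ calls the record admits $W(p,r_k,\Gamma_k)$. This is true for $k=0$, since $|\alpha|^2\le1$ on $\Lambda$. After Step 1 the record admits $W(p,r_k,\Gamma_{k-1})$, by Proposition 5 for a small call and by $r_k\le r_{k-1}$ for a large one.

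When Step 2 reaches the index $\nu$, the current family is $\Gamma=\Gamma_k\cup\{Z_1,\dots,Z_\nu\}$. No member of $\Gamma_k$ contains $V_\nu$, because $V_\nu\notin\Delta_k$. By (5), no $Z_\mu$ with $\mu<\nu$ contains $V_\nu$. Hence Proposition 4 applies, and Step 2 ends with $\Gamma=\Gamma_k$. Property (5) justifies Step 5 in the same way.

For a small call, Proposition 3(b) applies in Step 3 because $I_k\notin\Gamma_k$. For a large call with $I\in\Delta_{k-1}$, we have $I_k\in\Gamma_{k-1}\setminus\Gamma_k$, so $\alpha^{I_k}$ has just been recorded. For a large call with $I\notin\Delta_{k-1}$, the set $I$ belongs to an interval treated earlier, so the minimizer on $\Lambda(I)$ is recorded by Proposition 4(c). This proves the claim.

Next we check that the answers are valid for the final function $g$. Every returned point is recorded, so its value and derivatives never change afterwards. The answers to small calls, and to large calls with $I\notin\Delta_{k-1}$, are true minimizers and are therefore valid.

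Consider a large call with $I\in\Delta_{k-1}$. By the end of Step 5, the set $I$ has occurred in some treated interval $[V,Z]$. Since $|I|<\ell=|Z|$, the minimizer $\alpha^Z$ on $\Lambda(I)$ lies on the relative boundary. Thus (F) permits a boundary answer. The returned point $\alpha^{I_k}$ is a relative boundary point of $\Lambda(I)$, and by Proposition 4(b) it is better than all earlier answers. So this answer is valid too. Being deterministic, the method makes the same calls on the final $g$ when it receives these answers.

Finally, $k\le K<N(\ell,t)$ in Step 5, so $\emptyset\in\Delta_k$ by Proposition 1. By (5), the last interval treated has the form $[\emptyset,Z]$. Hence $\alpha^*=\alpha^Z$, and this point is strictly better than every returned point. By (8), the gradient at $\alpha^*$ is positive on $Z$ and zero elsewhere, which proves the assertion on the multipliers.

Suppose that the original method stops after fewer than $N(\ell,t)-1$ calls. Then the added call is among the first $K$. If the output were correct, this call would return $\alpha^*$, which is impossible. □

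## 4 Consequences and a weaker oracle

We begin with two choices of the parameters in Theorem 1.

**Example 1** Let $m\ge24$, $\ell=\lfloor\sqrt{m/6}\rfloor-1$ and $t=6\ell$. Then $(\ell+1)t+\ell\le6(\ell+1)^2\le m$, and (2) gives $N(\ell,t)\ge4^\ell$. Every correct deterministic method therefore needs at least

$$2^{0.8\sqrt m-4}-1$$

calls in the worst case. This is so although any convex subproblem of dimension at most $m-\sqrt{m/6}$ is solved by one call. In particular, the bound applies to methods that combine (F) with gradients, Hessians and exact line searches.

**Example 2** Fix $\ell$ and let $t=\lfloor(m-\ell)/(\ell+1)\rfloor$. Then $N(\ell,t)=\Omega(m^\ell)$ as $m\to\infty$. If $\alpha^*$ is known to have $\ell$ zero components, it is found by the $\binom m\ell$ calls (S) on the faces of codimension $\ell$. The deterministic complexity of this problem is thus $\Theta(m^\ell)$. Enumerating the active sets is optimal up to a factor depending only on $\ell$.

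An inner descent procedure may reach the boundary of a face even when the minimizer is interior. This suggests a weaker call.

**(F′)** The oracle returns, at its choice, either the minimizer on $\Lambda(I)$ or a relative boundary point that is no worse than any previously returned point of $\Lambda(I)$.

No shelling is needed for (F′). Candidates can be discarded one at a time, as in the abstract lower bound of Gärtner (1995).

We also use his upper bound. Suppose that a family of subsets of an $m$-set is linearly ordered. Suppose further that an oracle, given a member $B$ and a set $G\supseteq B$, either confirms that $B$ is the best member inside $G$ or returns a better member inside $G$. Then a randomized algorithm, started from any member, finds the best one with $e^{O(\sqrt m)}$ expected oracle calls, whichever better members are returned.

**Theorem 2** *Let $1\le\ell\le m-2$, and allow the calls (S) and (F′).*

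(a) *Every deterministic method that finds $\alpha^*$ for all $g\in\mathcal G$ and all valid answers needs at least $\binom m\ell-1$ calls in the worst case.*

(b) *There is a deterministic method with at most $(m+1)2^m$ calls, and a randomized method with $e^{O(\sqrt m)}$ expected calls.*

*Proof* (a) Use Step 0 of Algorithm 1 with $K=\binom m\ell-1$, and let $\Gamma$ initially contain all $\ell$-sets. To *discard* $Z\in\Gamma$ means to apply Proposition 4 with $V=Z$, which is always possible. Answer the $k$-th call as follows.

- For a small call, apply Proposition 5 with $r=r_k$ and replace $p$ by $p'$. Discard $J$ if it belongs to $\Gamma$, and return the minimizer supplied by Proposition 3(b).
- For a large call with $I\subset Z$ for some $Z\in\Gamma$, discard one such $Z$ and return $\alpha^Z$.
- For any other large call, the function $-\sum_{i\in I}\alpha_i$ is zero on $\Lambda(I)$ and negative on $W(p,r_k,\Gamma)$. Apply Proposition 3(b) with $C=\Lambda(I)$, and return the minimizer.

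As before, the record admits $W(p,r_k,\Gamma)$ after the $k$-th call, and all answers remain valid under extensions. Each call discards at most one set. After at most $K$ calls the admitted set is still nonempty, so no recorded point is optimal. Adding one call at the output of the method, as in Theorem 1, proves (a).

(b) Call $\alpha\in\Lambda$ a *face minimizer* if it minimizes $g$ on $\Lambda(I^0(\alpha))$. Such a point is determined by its support, and every vertex is one.

Let $\alpha$ be a known face minimizer whose support lies in $G$. Its gradient shows whether it is optimal on the face spanned by the vertices indexed by $G$. If it is not, a line search towards one of these vertices gives a strictly better point. Now apply (F′) repeatedly to the smallest face containing the current point. Each call either returns a face minimizer or reduces the support, without increasing the value. Thus at most $m+1$ calls give a strictly better face minimizer with support in $G$.

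There are fewer than $2^m$ face minimizers. Starting at a vertex and always taking $G=\overline{1,m}$ gives the deterministic bound. For the randomized bound, order the supports of face minimizers by their values, with ties broken arbitrarily, and apply Gärtner's theorem. □

For $\ell=\lfloor m/2\rfloor$ we have $\binom m\ell\ge2^m/(m+1)$. With (F′), the count of faces used in finiteness proofs is therefore sharp up to polynomial factors for deterministic methods, while randomization reduces it to $e^{O(\sqrt m)}$.

**Remark 1** The upper bounds of Theorem 2 also hold with (F). For the parameters of Example 1, the deterministic complexity with (F) thus lies between $2^{\Omega(\sqrt m)}$ and $(m+1)2^m$. We have not closed this gap. Nor do we decide whether a polynomial bound in $m$ alone is possible when the minimizer over every $L(I)$ is disclosed.

## References

Balister P, Bollobás B, Lee J, Narayanan B (2018) Line percolation. Random Struct Algorithms 52:597–616

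Botkin ND, Stoer J (2005) Minimization of convex functions on the convex hull of a point set. Math Meth Oper Res 62:167–185

Brise Y, Gärtner B (2011) Clarkson's algorithm for violator spaces. Comput Geom 44:70–81

De Loera JA, Haddock J, Rademacher L (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J Comput 49:138–169

Disser Y, Mosis N (2026) Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680

Gärtner B (1995) A subexponential algorithm for abstract optimization problems. SIAM J Comput 24:1018–1035

Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Schurr I, Szabó T (2004) Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. Discrete Comput Geom 31:627–642

Wolfe P (1976) Finding the nearest point in a polytope. Math Programming 11:128–149
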